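\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}

\title[Granular material on steep supports]{Generic Well-Posedness and Control of a Model for Granular Material on Steep Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider Prigozhin's quasi-variational inequality for the growth of a homogeneous pile over a planar domain. The support may be steeper than the angle of repose, and the discontinuous gradient bound is not regularized. We prove that the model is well posed for almost every support, in the following sense. Take a $C^4$ support that vanishes and has subcritical slope on the boundary, and add an arbitrarily small smooth random function with an explicit law. Almost surely, every nonnegative source in $L^\infty(0,T;L^1)$ generates exactly one solution, and finitely many point sources may be added at locations outside a null set. For these data the control-to-state map preserves order and is nonexpansive in $L^1$, the usual regularization converges, and optimal source intensities exist.
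\end{abstract}

\maketitle

\section{Introduction}

A cohesionless material poured on a rigid structure slides down the steep parts of the structure and accumulates on the gentle ones. Let $\Omega\subset\R^2$ be bounded and open, let $u_0$ be the height of the structure, and let $f\geq0$ be the rate of pouring. Material that reaches $\partial\Omega$ is lost. We scale heights so that the angle of repose $\alpha$ satisfies $\tan\alpha=1$. In the model of Prigozhin \cite{P94,P96}, the surface of the pile solves the following problem: Find $u(t)\in K(u(t))$ such that
\begin{equation}\label{eq:qvi}
\langle \partial_tu(t)-f(t),v-u(t)\rangle\geq0\qquad\text{for all }v\in K(u(t)),
\end{equation}
where
\[
K(u):=\{v\in C_0(\Omega)\cap W^{1,\infty}(\Omega):|\nabla v|\leq M(u)\text{ a.e.}\},\qquad
M(u):=\begin{cases}1,&u>u_0,\\ \max(1,|\nabla u_0|),&u\leq u_0.\end{cases}
\]

A natural control problem is to choose sources, described by their locations and intensities, so that the pile is close to a target $u^d$. This leads to functionals of the form
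\begin{equation}\label{eq:J}
J(f):=\frac12\int_\Omega|u(T)-u^d|^2\dd x+\lambda\|f\|^2 .
\end{equation}
Arndt and Rautenberg \cite{AR} study such a functional for a regularized stationary model with a fixed gradient bound. They set aside the case in which $|\nabla u_0|>1$ somewhere. In that case there is a question that precedes differentiability: whether $f$ determines $u$ at all.

If $|\nabla u_0|\leq1$, then \eqref{eq:qvi} is a variational inequality and is uniquely solvable; see \cite{P96,AEW}. For steep supports, Barrett and Prigozhin \cite{BP} prove existence after replacing $M$ by a continuous approximation, and regularized and discretized control problems are studied in \cite{AAMNR}. The problem with the discontinuous bound is described as open in \cite[Section 3.2.1]{MRS}; see also the survey \cite{RS}. We know of no published uniqueness theorem for it. The difficulty is visible in the model: if a pile overflows at two places simultaneously, then \eqref{eq:qvi} contains no rule for dividing the material between them.

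In this paper we prove that \eqref{eq:qvi} is well posed for almost every support. We start from any $C^4$ support with $u_0=0$ and $|\nabla u_0|<1$ on $\partial\Omega$, and add the small smooth random function \eqref{eq:zeta}. Almost surely there is a set $\Omega_*$ of full measure with the following property. For nonnegative sources of bounded total rate, made of an integrable density and finitely many fixed point sources in $\Omega_*$, the solution exists, is unique, and satisfies
\begin{equation}\label{eq:contr}
\int_\Omega(u_1(t)-u_2(t))^+\dd x\leq\int_\Omega(u_1(0)-u_2(0))^+\dd x+\int_0^t(f_1(s)-f_2(s))^+(\Omega)\dd s .
\end{equation}
There is no smallness condition on the source, the final time, or the slope of the support.

The main contribution is \eqref{eq:contr}. The usual $L^1$ argument balances mass on $\{u_1>u_2\}$. It fails here because material enters this set from bare slopes, where $u_1=u_2=u_0$. We follow instead the material poured at one point $x$. It raises a pile until the pile overflows, then it raises a second pile further down, and so on. If each of these piles has at most one outlet, their levels order all profiles lexicographically, and this order replaces the sign of $u_1(x)-u_2(x)$. To rule out a second outlet, we show that it forces a jump in a family of sets that depends monotonically on the height of the support near that outlet. Such a family has only countably many jumps.

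Several ideas come from other settings. Mass balance along descent paths is modeled on the balance along transport rays \cite{EG}. Our shadows are analogues of future sets in Lorentzian geometry \cite{Pen}, and the shortcuts in Lemma \ref{lem:graze} are familiar for geodesics around obstacles \cite{ABB}. Hierarchies of filling and spilling are used in computational hydrology \cite{BCW}. Our meaning of ``almost every'' follows the idea of prevalence \cite{HSY}.

The paper is organized as follows. Section \ref{sec:prelim} contains the solution concept and the mass balance. In section \ref{sec:geom} a sequence of geometric lemmas leads to Theorem \ref{thm:comp}, which gives \eqref{eq:contr} under a condition on the support and the source locations. Theorem \ref{thm:generic} in section \ref{sec:generic} shows that this condition holds almost surely. In section \ref{sec:control} we supply an existence argument, obtain the well-posedness result, Theorem \ref{thm:main}, and apply it to \eqref{eq:J}. We close with open questions.

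\section{Preliminaries and mass balance}\label{sec:prelim}

A \emph{support} is the restriction to $\overline\Omega$ of a function $u_0\in C^3(\R^2)$ with $u_0=0$ and $|\nabla u_0|<1$ on $\partial\Omega$. We write
\[
k:=|\nabla u_0|,\qquad n:=-\nabla u_0/k\ \text{ where }k>0,\qquad \Sigma:=\{k>1\},\qquad\Gamma:=\{k=1\}.
\]
The set $\Sigma\cup\Gamma$ is compact in $\Omega$. Let $\bar k$ be the continuous function equal to $k$ on $\Sigma$ and to $1$ on $\R^2\setminus\Sigma$. For some $\theta<1$ we have
\begin{equation}\label{eq:collar}
u_0\geq-\theta\dist(\cdot,\partial\Omega)\qquad\text{in a collar of }\partial\Omega .
\end{equation}
Functions in $C_0(\Omega)$ are extended by zero. We call $u$ \emph{stable} if $u\geq u_0$ and $u\in K(u)$. A stable $u$ is locally $1$-Lipschitz on the open set $P_u:=\{u>u_0\}$. For $\delta>0$, following \cite{BP}, we put
\[
M_\delta(u):=\bar k-(\bar k-1)\min\big(1,(u-u_0)^+/\delta\big),
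\]
and define $K_\delta(u)$ accordingly. We set $M_0:=M$ and $K_0:=K$. Each $M_\delta$ is nonincreasing in $u$.

A \emph{source} is a bounded, weak-$*$ measurable map $f$ from $(0,T)$ to the nonnegative finite measures on $\Omega$. A \emph{solution} is a function $u\in C([0,T];C_0(\Omega))$ that is absolutely continuous into $L^1(\Omega)$, has a stable initial state, satisfies $u(t)\in K(u(t))$ for all $t$, and satisfies \eqref{eq:qvi} for a.e.\ $t$. Here $\partial_tu(t)$ is the weak-$*$ derivative, which exists as a finite measure for a.e.\ $t$. A \emph{$\delta$-solution} is defined in the same way with $K_\delta$ in place of $K$, still with a stable initial state.

If $z\in C([0,T];C_0(\Omega))$ is absolutely continuous into $L^1(\Omega)$, then for a.e.\ $t$
\begin{equation}\label{eq:chain}
\frac{\mathrm d}{\mathrm dt}\int_\Omega z(t)^+\dd x=\partial_tz(t)\big(\{z(t)>0\}\big).
\end{equation}
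Indeed, for smooth $\vartheta$ with $\vartheta'(0)=0$, the uniform continuity of $z$ gives $\frac{\mathrm d}{\mathrm dt}\int\vartheta(z)=\langle\partial_tz,\vartheta'(z)\rangle$. We integrate in time and let $\vartheta'$ increase to the indicator of $(0,\infty)$.

\begin{lemma}\label{lem:basic}
Let $u$ be a $\delta$-solution, $\delta\geq0$. Then $u$ is nondecreasing in time, and for a.e.\ $t$
\[
\partial_tu(t)(\Omega)\leq f(t)(\Omega),\qquad \partial_tu(t)(F_t)=0,
\]
where $F_t:=\{y\in\Omega:u(s,y)=u(t,y)\text{ for some }s<t\}$.
\end{lemma}

\begin{proof}
Fix $s$ and put $\psi:=u(s)$. On $\{\psi>u(t)\}$ we have $|\nabla\psi|\leq M_\delta(\psi)\leq M_\delta(u(t))$, so $u(t)+\min((\psi-u(t))^+,\epsilon)$ is a test function. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\partial_tu(t)(\{\psi>u(t)\})\geq0$. By \eqref{eq:chain}, $\int(\psi-u(t))^+$ is nonincreasing. Hence $u(t)\geq u(s)\geq u_0$ for $t\geq s$.

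Next let $v:=\max(u(t)-\epsilon,-\dist(\cdot,\partial\Omega))$ in the collar and $v:=u(t)-\epsilon$ in the rest of $\Omega$. By \eqref{eq:collar}, $v$ is a test function for small $\epsilon$, and $(u(t)-v)/\epsilon\to1$ boundedly in $\Omega$. This gives the mass bound. Finally, \eqref{eq:chain} with $z=u-u(s)$ shows that $\partial_tu(t)(\{u(t)=u(s)\})=0$ for a.e.\ $t>s$. By monotonicity, rational $s$ suffice in the definition of $F_t$.
\end{proof}

For stable $u$, let $m_u:=1$ on $\overline{P_u}$ and $m_u:=\bar k$ elsewhere. Let $d_u(x,y)$ be the infimum of $\int m_u(\gamma)|\dot\gamma|$ over Lipschitz curves in $\R^2$ from $x$ to $y$. The infimum is attained because $m_u\geq1$ is lower semicontinuous.

\begin{lemma}\label{lem:metric}
If $u$ is stable, then $K(u)$ consists of the functions in $C_0(\Omega)$ that are $1$-Lipschitz for $d_u$.
\end{lemma}

\begin{proof}
Such functions belong to $K(u)$, since $m_u\leq\bar k$ and $m_u=1$ on $P_u$. Conversely, let $v\in K(u)$. Along any Lipschitz curve, $|(v\circ\gamma)'|\leq\bar k(\gamma)|\dot\gamma|$ a.e. It therefore suffices to consider curves in a small disc around a point $y\in\Sigma$.

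Put $e:=n(y)$. Near $y$, the function $u-u_0$ increases in direction $e$ at a fixed positive rate wherever it is positive. So translation by $\epsilon e$ maps the points of $\overline{P_u}$ near $y$ into $P_u$. The derivative of $v(\gamma+\epsilon e)$ is thus bounded by $|\dot\gamma|$ where $\gamma\in\overline{P_u}$, and by $\bar k(\gamma+\epsilon e)|\dot\gamma|$ elsewhere. We integrate and let $\epsilon\to0$.
\end{proof}

A \emph{descent path} of a stable $u$ is a Lipschitz curve $\gamma:[0,\ell]\to\R^2$, $\ell\geq0$, with
\[
m_u(\gamma)|\dot\gamma|=1\ \text{ a.e.},\qquad u(\gamma(s))=u(\gamma(0))-s .
\]
By Lemma \ref{lem:metric}, there is one from $x$ to $y$ exactly when $u(x)-u(y)=d_u(x,y)$. We use four elementary properties.
\begin{itemize}
\item[(P1)] In $P_u$, a descent path is a straight segment with unit speed.
\item[(P2)] If $u=u_0$ at $\gamma(a)\in\Omega$ and $\gamma$ avoids $\overline{P_u}\cap\Sigma$ on $(a,b)$, then $u(\gamma)=u_0(\gamma)$ and $\dot\gamma=n/k$ on $(a,b)$. Indeed, $m_u\geq k$ there, so $(u_0\circ\gamma)'\geq-1$, and $u\geq u_0$ forces equality.
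\item[(P3)] A descent path lies in $\Omega$, except possibly for its endpoint. This follows from \eqref{eq:collar}.
\item[(P4)] If $\tilde u$ is stable, a descent path of $u$ cannot leave $\{\tilde u>u\}$. Indeed, $\tilde u$ is locally $1$-Lipschitz on that set, so $\tilde u-u$ does not decrease along the path.
\end{itemize}
For $C\subset\Omega$, let $C^\uparrow$ be the set of starting points of descent paths that end in $C$. Let $C^\downarrow$ be the set of endpoints of descent paths that start in $C$. Both contain $C$.

\begin{lemma}\label{lem:balance}
Let $u$ be a solution, let $t$ be a time at which \eqref{eq:qvi} holds, and let $C\subset\Omega$ be compact. With respect to $u(t)$, the sets $C^\uparrow$ and $C^\downarrow$ are compact, and
\[
\partial_tu(t)(C)\leq f(t)(C^\uparrow),\qquad f(t)(C)\leq\partial_tu(t)(C^\downarrow)\ \text{ if }C^\downarrow\subset\Omega .
\]
\end{lemma}

\begin{proof}
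We omit $t$. The function $\Delta(x):=\min_{y\in C}(d_u(x,y)-u(x)+u(y))$ is continuous and nonnegative. Its zero set is $C^\uparrow$, which lies in $\Omega$ by (P3). By Lemma \ref{lem:metric}, $u-(\epsilon-\Delta)^+=\min(u,u+\Delta-\epsilon)$ belongs to $K(u)$ for small $\epsilon$. We test with it, divide by $\epsilon$ and let $\epsilon\to0$. This gives $\partial_tu(C^\uparrow)\leq f(C^\uparrow)$, and the first claim follows because $\partial_tu\geq0$. For the second, use $u+(\epsilon-\Delta)^+$ with $\Delta(y):=\min_{x\in C}(d_u(x,y)-u(x)+u(y))$.
\end{proof}

\section{Geometric results and the comparison principle}\label{sec:geom}

Let $\partial_n:=n\cdot\nabla$ and $\partial_n^2k:=\partial_n(\partial_nk)$. We denote by $\eta_p$ the gradient line with $\dot\eta_p=n(\eta_p)$ and $\eta_p(0)=p$. Differentiation gives
\begin{equation}\label{eq:jets}
\nabla k=-D^2u_0\,n,\qquad\text{and}\qquad \partial_n^2k=2|D^2u_0\,n|^2-D^3u_0(n,n,n)\ \text{ on }\Gamma\cap\{\partial_nk=0\}.
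\end{equation}
Throughout this section the support is \emph{nondegenerate}: there is no point of $\Gamma$ at which $\partial_nk=\partial_n^2k=0$. We call $z\in\Gamma$ a \emph{brink} if $\partial_nk(z)>0$, or if $\partial_nk(z)=0<\partial_n^2k(z)$. We call it a \emph{grazing point} if $\partial_nk(z)=0>\partial_n^2k(z)$.

We work in the region above the support,
\[
X:=\{(y,H)\in\Omega\times\R:H>u_0(y)\},
\]
and write $\hat y:=(y,u_0(y))$ and $e_3:=(0,0,1)$. A \emph{falling curve} is a curve $s\mapsto(\gamma(s),H-s)$ in $\overline X$, defined on an interval $[0,\ell]$ with $\ell>0$, such that $\gamma$ is $1$-Lipschitz. The \emph{lift} $(\gamma,u\circ\gamma)$ of a nonconstant descent path is a falling curve.

A \emph{body} is the closure of a set $R\subset X$ that contains every falling curve in $X$ starting in $R$. If $u$ is stable, then
\[
B_u:=\{(y,H):y\in\overline{P_u},\ u_0(y)\leq H\leq u(y)\}
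\]
is a body, with $R=\{u_0<H\leq u\}$. The first lemma identifies where a falling curve can leave a body.

\begin{lemma}\label{lem:cont}
Let $S$ be a body.
\begin{itemize}
\item[(a)] If $q\in S$ lies in $X$ or over $\Sigma$, then every falling curve from $q$ runs initially in $S$.
\item[(b)] If a falling curve starts at $\hat z$ with $z\in\Omega\setminus\Sigma$, then $z$ is a brink or a grazing point. Moreover, $\gamma(s)=z+sn(z)+o(s)$, and $\gamma(s)\in\Sigma$ for arbitrarily small $s$.
\item[(c)] Let $z$ be a brink. If some falling curve from $\hat z$ contains points of $S$ over $\Sigma$ at arbitrarily small times, then every falling curve from $\hat z$ runs initially in $S$. In particular, either all falling curves from $\hat z$ run initially in $S$, or none does.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $S=\overline R$ and $q=(y,H)$. If $q\in X$, put $\nu:=-e_3$. Otherwise put $\nu:=(n(y),-\kappa)$ with $1<\kappa<k(y)$, so that $H-u_0$ increases near $q$ in all directions close to $\nu$. Take $q_i\in R$ with $q_i\to q$. For small $\epsilon>0$ and large $i$, the segment from $q_i$ to $q+\epsilon\nu$ is a falling curve in $X$. So is the translate by $\epsilon\nu$ of a fixed initial arc of the given curve. This translate therefore lies in $R$, and we let $\epsilon\to0$.

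(b) We have $|\gamma(s)-z|\leq s$ and $u_0(\gamma(s))\leq u_0(z)-s$. This gives $k(z)=1$ and the expansion of $\gamma$. If $k(\gamma)\leq1$ on an initial interval, the second inequality forces $\dot\gamma=n$ and $k(\gamma)=1$ there, contrary to nondegeneracy. Thus $\gamma$ visits $\Sigma$ at arbitrarily small times. Together with the expansion, this excludes $\partial_nk(z)<0$.

(c) Write $\eta:=\eta_z$. Near $z$ we have $\partial_nk>0$ in an open cone with vertex $z$ and axis $n(z)$, and gradient lines that start in the cone stay in it. By (b), the points given by the hypothesis eventually lie over this cone. Their gradient lines therefore remain in $\Sigma$ for a fixed length $\epsilon_0$. By (a), the falling curves that follow these lines with unit speed lie in $S$. In the limit,
\begin{equation}\label{eq:seed}
(\eta(\epsilon),u_0(z)-\epsilon)\in S\qquad\text{for }0<\epsilon\leq\epsilon_0 .
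\end{equation}

We now move an arbitrary falling curve from $\hat z$ with the frame of $\eta$. Let $n_\epsilon:=n(\eta(\epsilon))$ and $\kappa(\epsilon):=k(\eta(\epsilon))$, and define
\[
T_\epsilon(a,b):=\eta(\epsilon)+an_\epsilon+bn_\epsilon^\perp,\qquad U(\epsilon,a,b):=u_0(T_\epsilon(a,b)).
\]
At $a=b=0$ we have $U_\epsilon=U_a=-\kappa$, $U_b=0$ and $U_{aa}=-\kappa'$. Taylor expansion of $U_\epsilon$ in $(a,b)$ gives, uniformly for small $\epsilon$,
\[
-U_\epsilon(\epsilon,a,b)=\kappa(\epsilon+a)+o(a^2)+O(|ab|+b^2).
\]
Since $z$ is a brink, $\kappa(\sigma)\geq1+c\sigma^2$ for small $\sigma\geq0$, with $c>0$. Write $\gamma(s)=T_0(a(s),b(s))$. By (b), $a(s)=s+o(s)$ and $b(s)=o(s)$. Hence there is $s_0>0$ such that $-U_\epsilon(\epsilon,a(s),b(s))>1$ for $0\leq s\leq s_0$ and $0<\epsilon\leq s_0$. Integration in $\epsilon$ yields
\[
u_0\big(T_\epsilon(a(s),b(s))\big)<u_0(\gamma(s))-\epsilon\leq u_0(z)-\epsilon-s .
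\]
Since $T_\epsilon$ is an isometry, $s\mapsto(T_\epsilon(a(s),b(s)),u_0(z)-\epsilon-s)$ is a falling curve in $X$ on $[0,s_0]$. It starts at the point \eqref{eq:seed}, so it lies in $S$ by (a). We let $\epsilon\to0$. The last assertion follows from (b).
\end{proof}

We have no such dichotomy at a grazing point. Instead we show that a descent path can pass through one only by arriving along a single line.

\begin{lemma}\label{lem:graze}
Let $\gamma$ be a descent path of a stable $u$, parametrized so that it is defined for small $s\leq0$. Suppose that $u=u_0$ at $z:=\gamma(0)$.
\begin{itemize}
\item[(a)] If $\gamma(s)=z+se\in P_u$ for small $s<0$ and $\gamma$ continues beyond $z$, then $e\cdot\nabla u_0(z)=-1$.
\item[(b)] If $z$ is a grazing point, then $\gamma(s)\in P_u$ for all small $s<0$. If in addition $\gamma$ continues beyond $z$, then $\gamma(s)=z+sn(z)$ for these $s$.
\end{itemize}
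\end{lemma}

\begin{proof}
Put $W:=(u-u_0)\circ\gamma\geq0$.

(a) We have $c:=1+e\cdot\nabla u_0(z)=-W'(0-)\geq0$. Suppose $c>0$, and let $\xi:=\gamma(\sigma)-z$ for small $\sigma>0$. Then $|\xi|\leq\sigma$ and $\nabla u_0(z)\cdot\xi\leq-\sigma+O(\sigma^2)$, so $|\xi-\sigma e|\geq c'\sigma$. By the parallelogram law, $|\gamma(\sigma)-\gamma(-\sigma)|\leq(2-c'')\sigma$. Here $c',c''>0$ do not depend on $\sigma$.

Consider the falling segment of slope one over this chord that starts on the graph of $u$. It ends at least $c''\sigma$ above that graph. Along the segment, $H-u_0$ is affine up to $O(\sigma^2)$, and at both ends it is at least a fixed positive multiple of $\sigma$. The segment thus lies in $X$ and hence in $B_u$, a contradiction.

(b) Suppose that zeros of $W$ accumulate at $0$ from the left, and take a zero $s_0<0$ close to $0$. We claim that $W=0$ on $[s_0,0]$. Otherwise $\{W>0\}$ has a component $(s_1,s_2)$ with $s_0\leq s_1<s_2<0$. On it $\gamma$ is a segment with some direction $e$. By (a), $W'(s_2-)=0$, so $e$ is close to $n(z)$. By \eqref{eq:jets}, $W'''=-D^3u_0(e,e,e)<0$ on $(s_1,s_2)$. Since $W''(s_2-)\geq0$, the function $W$ is strictly convex there. Then $W(s_1)>0$, which is false. The claim follows.

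On $[s_0,0]$ we now have $u_0(\gamma(s))=u_0(z)-s$. Therefore $k(\gamma)\geq1$ and $\gamma(s)=z+sn(z)+o(s)$. Since $z$ is a grazing point, we may assume $\partial_nk(\gamma(s))>0$ on $[s_0,0)$. We show that, for a.e.\ $s$ in this interval,
\begin{equation}\label{eq:gron}
(k\circ\gamma)'\geq\tfrac12\partial_nk(\gamma)-C\,(k(\gamma)-1).
\end{equation}
If $\gamma(s)\notin\overline{P_u}\cap\Sigma$, then $m_u\geq k$ forces $\dot\gamma=n/k$, and \eqref{eq:gron} holds because $k\leq2$ near $z$.

If $\gamma(s)\in\overline{P_u}\cap\Sigma$, then $D^2u_0(\dot\gamma,\dot\gamma)\leq0$. Otherwise $u_0$ is strictly convex on the chord from $\gamma(s)$ to $\gamma(s')$, for $s'>s$ close to $s$. The path is not this chord, because $u_0\circ\gamma$ is affine. So the chord is shorter than $s'-s$. The falling segment of slope one over it, starting on the support, lies in $X$ at positive times and ends above the graph of $u$. This contradicts Lemma \ref{lem:cont}(a). At such a point we also have $|\dot\gamma|=1$ and $n\cdot\dot\gamma=1/k$, so $|\dot\gamma-n|^2\leq2(k-1)$. By \eqref{eq:jets},
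\[
0\geq D^2u_0(\dot\gamma,\dot\gamma)=-2(k\circ\gamma)'+\partial_nk+D^2u_0(\dot\gamma-n,\dot\gamma-n),
\]
which proves \eqref{eq:gron}.

Thus $\exp(Cs)(k(\gamma(s))-1)$ is strictly increasing on $[s_0,0]$. It is nonnegative and vanishes at $0$, a contradiction. The second assertion follows from (P1) and (a).
\end{proof}

We next describe the piles that material released at a point $p$ can form. Let $p$ be a brink or a point of $\Omega\setminus\Gamma$. If $k(p)<1$, put $\ell_p:=0$. Otherwise let $\ell_p\in(0,\infty)$ be the first positive time at which $\eta_p$ meets $\Gamma$. The arc $\eta_p([0,\ell_p])$ is the \emph{chute} of $p$. For a \emph{level} $h\geq-\ell_p$, define the \emph{apex}
\[
q_p(h):=\hat p+he_3\ \text{ if }h\geq0,\qquad q_p(h):=\widehat{\eta_p(-h)}\ \text{ if }h<0 .
\]
The \emph{shadow} of a point $q$ is the closure of the set of endpoints of those falling curves from $q$ that lie in $X$ at all positive times. It is a body. For $h>-\ell_p$, let $S_{p,h}$ be the shadow of $q_p(h)$. It contains a falling curve from the apex. For $h=-\ell_p$, let $S_{p,h}:=\{q_p(h)\}$.

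An \emph{outlet} of the pair $(p,h)$ is a brink $z$ such that $\hat z\in S_{p,h}$ and no falling curve from $\hat z$ lies in $S_{p,h}$. All these objects depend only on the support.

\begin{lemma}\label{lem:levels}
If $h<h'$, then $S_{p,h}\subset S_{p,h'}$, and $S_{p,h}+\epsilon e_3\subset S_{p,h'}$ for some $\epsilon>0$. For each $p$, only countably many pairs $(p,h)$ have an outlet, and $p$ is not an outlet of any of them.
\end{lemma}

\begin{proof}
Starting at $q_p(h')$, descend vertically if $h\geq0$, and follow the chute with unit speed if $h<0$. This reaches a point $q_p(h)+\epsilon e_3$ through $X$. We continue with any of the curves defining $S_{p,h}$, raised by $\epsilon$, and then vertically downwards. This proves both inclusions.

Let $z$ be an outlet of $(p,h)$ and let $h'>h$. Then $\hat z+\epsilon e_3\in S_{p,h'}$. By Lemma \ref{lem:cont}(a), $S_{p,h'}$ contains the graph of $u_0+\epsilon$ over the chute of $z$, and hence also the graph of $u_0$ over it. The latter is a falling curve from $\hat z$, so it is not contained in $S_{p,h}$. Thus some ball with rational center and radius misses $S_{p,h}$ and meets every $S_{p,h'}$ with $h'>h$. A given ball has this property for at most one $h$.

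Finally, let $p$ be a brink. For $h<0$ we have $\hat p\notin S_{p,h}$. For $h\geq0$, the set $S_{p,h}\supset S_{p,0}$ contains a falling curve from $\hat p$.
\end{proof}

The \emph{top} of $S_{p,h}$ consists of the points of $S_{p,h}\cap X$ with no point of $S_{p,h}$ vertically above them.

\begin{definition}\label{def:reg}
A pair $(p,h)$ is \emph{defective} in each of the following cases.
\begin{itemize}
\item[(D1)] It has at least two outlets.
\item[(D2)] It has an outlet, and $h$ is the least level at which $S_{p,h}$ meets $\partial\Omega\times\R$.
\item[(D3)] For some grazing point $z$ and some $r>0$, the top of $S_{p,h}$ contains the segment $\{\hat z+\sigma(-n(z),1):0<\sigma<r\}$.
\end{itemize}
Let $x\in\Omega\setminus\Gamma$. Its only \emph{node} of generation $0$ is $x$, and its \emph{pairs} of generation $0$ are $(x,h)$ with $h\geq-\ell_x$. The nodes of generation $m+1$ are the outlets $p$ of the pairs of generation $m$. The corresponding pairs are $(p,h)$ with $-\ell_p\leq h\leq0$. We call $x$ \emph{regular} if none of its pairs is defective.
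\end{definition}

By Lemma \ref{lem:levels}, if no pair of generation less than $m$ is defective, then there are countably many nodes of generation $m$. In particular, only countably many pairs of a regular point have an outlet.

A stable $u$ determines a level at $p$:
\[
h_p(u):=\begin{cases}u(p)-u_0(p),&\text{if }p\in P_u,\\ -\max\{\sigma\in[0,\ell_p]:u=u_0\text{ on }\eta_p([0,\sigma])\},&\text{otherwise.}\end{cases}
\]
The apex $q_p(h_p(u))$ lies on the graph of $u$. Along a chute, $u-u_0$ increases once it is positive. Consequently, for stable $u$ and $\tilde u$,
\begin{equation}\label{eq:strict}
h_p(\tilde u)>h_p(u)\quad\Longrightarrow\quad\tilde u>u\ \text{ at the base point of }q_p(h_p(u)).
\end{equation}

\begin{lemma}\label{lem:decomp}
Let $x$ be regular, let $u$ be stable, and let $p$ be a node of $x$. If $p\neq x$, assume $u(p)=u_0(p)$. Put $h:=h_p(u)$.
\begin{itemize}
\item[(a)] The set $S_{p,h}$ lies on or below the graph of $u$.
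\item[(b)] A descent path from $p$ follows the bare part of the chute until it ends or its lift reaches the apex. From there the lift stays in $S_{p,h}$ until the path ends or leaves through the outlet $z$ of $(p,h)$, where $u(z)=u_0(z)$.
\item[(c)] If {\rm(b)} is applied repeatedly to one path, starting again at each outlet, the process terminates.
\end{itemize}
\end{lemma}

\begin{proof}
(a) This is clear if $h=-\ell_p$. If $h>0$, the apex lies in $B_u\cap X$. If $-\ell_p<h\leq0$, the chute beyond the apex lies in $P_u$. In these two cases, Lemma \ref{lem:cont}(a) and (c) give $S_{p,h}\subset B_u$.

(b) Suppose $h<0$. By Lemma \ref{lem:cont}(a), a point of $\overline{P_u}\cap\Sigma$ is immediately followed on its gradient line by points of $P_u$. Thus $\eta_p([0,-h))$ avoids $\overline{P_u}\cap\Sigma$. The given path also avoids this set initially. This is clear if $p\in\Sigma$, and it follows from Lemma \ref{lem:cont}(c), applied to $B_u$, if $p$ is a brink. By (P2) and the uniqueness of gradient lines, the path follows the chute up to the apex.

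Now let $h$ be arbitrary, and consider the maximal arc of the lift that starts at the apex and lies in $S_{p,h}$. Suppose that the path continues after this arc. By Lemma \ref{lem:cont}, the arc ends at a point $\hat z$, where $z$ is an outlet or a grazing point. In the latter case $\hat z$ is not the apex, because chutes contain no grazing points. By Lemma \ref{lem:graze}(b), the lift then arrives along a segment as in (D3). This segment lies in $S_{p,h}\cap X$ and on the graph of $u$, so it lies in the top of $S_{p,h}$ by (a). This contradicts the regularity of $x$.

(c) Otherwise the path visits brinks $z_i$ at strictly increasing times, with $u(z_i)=u_0(z_i)$. They converge to a point $z\in\Gamma$ of the path. From $u_0(z_i)-u_0(z)\geq|z_i-z|>0$ we obtain $(z-z_i)/|z-z_i|\to n(z)$. Since $k(z_i)=k(z)$, it follows that $\partial_nk(z)=0$. Since $\partial_nk(z_i)\geq0$, it follows that $\partial_n^2k(z)\leq0$. Hence $z$ is a grazing point, which contradicts Lemma \ref{lem:graze}(b).
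\end{proof}

We can now compare the destinations of the material on two different piles.

\begin{lemma}\label{lem:order}
Let $x$ be regular, and let $u,\tilde u$ be stable. Suppose that some descent path of $\tilde u$ from $x$ ends in $G:=\{\tilde u>u\}$. Then the endpoint $y$ of every descent path of $u$ from $x$ lies in $\Omega$ and satisfies one of the following:
\begin{itemize}
\item[(i)] $y\in G$;
\item[(ii)] $u(y)=u_0(y)$;
\item[(iii)] $(y,u(y))\in S_{p,h}$, where $(p,h)$ is a pair of $x$ that has an outlet, and $S_{p,h}$ lies on or below the graph of $u$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\tilde\gamma$ and $\gamma$ be the two paths. We follow them from a common node $p$, beginning with $p=x$. Put $h:=h_p(u)$ and $\tilde h:=h_p(\tilde u)$.

The case $\tilde h<h$ cannot occur. Indeed, $\tilde u=u_0\leq u$ along $\tilde\gamma$ before its apex, and $\tilde u<u$ from the apex on, by \eqref{eq:strict} and (P4). So $\tilde\gamma$ could not end in $G$.

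If $\tilde h>h$, the same reasoning shows that $\gamma$ ends on the bare chute or in $G$.

Let $\tilde h=h$. By Lemma \ref{lem:decomp}(a), $S_{p,h}$ lies on or below both graphs. Hence $\tilde u\leq u$ along $\tilde\gamma$ as long as its lift is on the bare chute or in $S_{p,h}$. So $\tilde\gamma$ must leave through an outlet $z$, which is the only one because (D1) fails. Moreover, $S_{p,h}$ does not meet $\partial\Omega\times\R$. If it did, then so would the set of a lower level, because (D2) fails. Lemma \ref{lem:levels} would then give a point of $S_{p,h}$ with positive height over $\partial\Omega$, where $u=0$.

By Lemma \ref{lem:decomp}(b), either $\gamma$ ends in $\Omega$ as in (ii) or (iii), or it also leaves through $z$. In the last case $u(z)=\tilde u(z)=u_0(z)$, and we repeat the argument with $p=z$. The repetition stops by Lemma \ref{lem:decomp}(c).
\end{proof}

This brings us to the main theorem of the section.

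\begin{theorem}\label{thm:comp}
Let $u_0$ be a nondegenerate support, and let $\rho$ be a finite Borel measure on $\Omega$ such that $\rho$-almost every point is regular. Let $u_1,u_2$ be solutions with sources $f_1,f_2$, where $f_2(t)\ll\rho$ for a.e.\ $t$. Then \eqref{eq:contr} holds for all $t\in[0,T]$.
\end{theorem}

\begin{proof}
Let $G_t:=\{u_1(t)>u_2(t)\}$, and let $E_t$ be the $\sigma$-compact set $G_t^\uparrow$, formed with respect to $u_1(t)$. Let $F_t$ be the set of Lemma \ref{lem:basic} for $u_2$. Denote by $N_t$ the set of $x\in E_t$ from which some descent path of $u_2(t)$ ends outside $G_t\cup F_t$.

Fix a regular point $x$. For each of its countably many pairs with an outlet, let $t_{p,h}$ be the infimum of the times at which $S_{p,h}$ lies on or below the graph of $u_2(t)$. Let $t>0$ differ from all $t_{p,h}$, and suppose $x\in E_t$. We apply Lemma \ref{lem:order} with $u=u_2(t)$ and $\tilde u=u_1(t)$. In case (ii), $y\in F_t$ by monotonicity in time. In case (iii), $S_{p,h}$ lies on or below the graph of $u_2(s)$ for some $s<t$. Then $u_2(s,y)\geq u_2(t,y)$, so again $y\in F_t$. Hence $x\in N_t$ for at most countably many $t$.

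The function $d_{u_i(t)}(x,y)$ is monotone in $t$ and continuous in $(x,y)$, so it is Borel. Therefore $\{(t,x):x\in N_t\}$ is analytic and thus universally measurable \cite[Theorem 21.10]{Kec}. By Fubini's theorem, $\rho(N_t)=0$ for a.e.\ $t$.

For a.e.\ $t$, Lemma \ref{lem:balance}, applied to $u_1$ and the compact subsets of $G_t$, gives
\[
\partial_tu_1(t)(G_t)\leq f_1(t)(E_t).
\]
If $C\subset E_t\setminus N_t$ is compact, then $C^\downarrow\subset G_t\cup F_t\subset\Omega$ with respect to $u_2(t)$. Lemmas \ref{lem:balance} and \ref{lem:basic} give $f_2(t)(C)\leq\partial_tu_2(t)(G_t)$. By inner regularity and $f_2(t)(N_t)=0$,
\[
f_2(t)(E_t)\leq\partial_tu_2(t)(G_t).
\]
Now \eqref{eq:chain} yields
\[
\frac{\mathrm d}{\mathrm dt}\int_\Omega(u_1-u_2)^+\dd x\leq(f_1(t)-f_2(t))(E_t)\leq(f_1(t)-f_2(t))^+(\Omega),
\]
and we integrate in time.
\end{proof}

\section{Regularity for almost every support}\label{sec:generic}

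Let $D_1,D_2,\dots$ be the closed discs in $\Omega$ with rational centers $c_j$ and rational radii $r_j$. Let $D_j'$ be the concentric open disc of radius $r_j/2$. Choose a smooth $\chi_j\geq0$ that is supported in $D_j$ and equals $1$ on $D_j'$. We define
\begin{equation}\label{eq:zeta}
\zeta:=\sum_{j\geq1}\chi_j\pi_j ,
\end{equation}
where the $\pi_j$ are random polynomials of degree at most three. All coefficients are independent, and those of $\pi_j$ are uniformly distributed in $[-a_j,a_j]$. The numbers $a_j>0$ are so small that always $\|\chi_j\pi_j\|_{C^j}\leq2^{-j}r_j$. Then $\zeta$ is smooth and vanishes with all derivatives outside $\Omega$. By decreasing the $a_j$, it can be made as small as we wish in any given $C^m$ norm.

\begin{theorem}\label{thm:generic}
Let $\bar u_0\in C^4(\R^2)$ be a support and let $u_0:=\bar u_0+\zeta$. Almost surely $u_0$ is nondegenerate. Each fixed $x\in\Omega$ is almost surely regular, and almost surely Lebesgue-almost every point is regular.
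\end{theorem}

\begin{proof}
Write $w_j:=u_0-\chi_j\pi_j$. This function does not depend on $\pi_j$, and $u_0=w_j+\pi_j$ on $D_j'$.

\emph{Step 1: Nondegeneracy.} Fix $w_j$. By \eqref{eq:jets}, a degenerate point $z\in D_j'$ and the $3$-jet of $u_0$ at $z$ are described by nine parameters: two for $z$, one for $u_0(z)$, one for $n(z)$, two second derivatives, and three third derivatives. They determine the ten coefficients of $\pi_j$ through a $C^1$ map, whose image is a null set. The discs $D_j'$ cover $\Omega$, so $u_0$ is almost surely nondegenerate. Varying the linear coefficients also shows that a fixed $x$ almost surely lies outside $\Gamma$. From now on we work within these two events.

\emph{Step 2: Measurability.} For $q\in X$, the condition that the shadow of $q$ meets a given open ball is open in $(\zeta,q)$, since a compact curve in $X$ can be translated slightly. Let $-\ell_p<h\leq0$, and consider the falling curve from the apex that follows the chute with unit speed. By Lemma \ref{lem:cont}, $S_{p,h}$ is the closure of the union of the shadows of its points at positive rational times. Hence the relation $q\in S_{p,h}$ is Borel in $(\zeta,p,h,q)$.

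Whether a brink is an outlet can be tested at rational times on its chute. Likewise, minimality in (D2) can be tested at rational levels. For a segment in $X$, the condition in (D3) can be tested at rational $\sigma$ and rational vertical displacements. The sets used below arise from these relations by existential quantifiers, followed by countable Boolean operations. They belong to the $\sigma$-algebra generated by the analytic sets, so Fubini's theorem applies to them. In particular, the last assertion of the theorem follows from the one for fixed $x$.

\emph{Step 3: The region influenced by $\pi_j$.} Let $\Lambda$ be a deterministic bound for all $|\nabla w_j|$ on $\overline\Omega$, and put
\begin{align*}
Z_j&:=\{(y,H):y\in D_j,\ |H-w_j(y)|\leq r_j\},\\
V_j&:=\{(y,H):H\leq w_j(c_j)+(\Lambda+2)r_j-|y-c_j|\}.
\end{align*}
These sets do not depend on $\pi_j$. The graph of $u_0$ over $D_j$ lies in $Z_j\subset V_j$, and $X\setminus Z_j$ does not depend on $\pi_j$. A falling curve that ends outside the closed cone $V_j$ lies entirely outside it.

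Let $p\notin D_j$. If $q_p(h)\notin V_j$, then the chute up to this apex avoids $D_j$. Hence the levels whose apex lies outside $V_j$ are independent of $\pi_j$. So are their apexes, the sets $S_{p,h}\setminus V_j$, the parts of the tops outside $V_j$, and the outlets $z$ with $\hat z\notin V_j$. For all other levels, $S_{p,h}\subset V_j$.

\emph{Step 4: Localization of a defect.} Fix $x$ and suppose that it is not regular. Let $m$ be the first generation with a defective pair $(p,h)$, and let $x=p_0,p_1,\dots,p_m=p$ be a chain of nodes leading to it. The set $S_{p,h}$ is not a single point, so $h>-\ell_p$. We select a point $z$ as follows. In case (D1), take two outlets $z,z'$ with $u_0(z)\leq u_0(z')$. In case (D2), take an outlet $z$. In case (D3), take the grazing point $z$. We claim that there is $j$ such that
\begin{itemize}
\item[(L1)] $z\in D_j'$, $x\notin D_j$, and $\hat p_1,\dots,\hat p_m,q_p(h)\notin V_j$;
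\item[(L2)] in case (D1), $\hat z'\notin V_j$;
\item[(L3)] in case (D2), there are falling curves from $q_p(h)$ that lie in $X\setminus Z_j$ at positive times and whose endpoints approach $\partial\Omega\times\R$;
\item[(L4)] in case (D3), a nontrivial part of the segment lies outside $V_j$.
\end{itemize}

Let $r_j\to0$ along discs with $z\in D_j'$. Then $Z_j$ shrinks to $\hat z$, and any point other than $\hat z$ with height at least $u_0(z)$ eventually lies outside $V_j$. We have $x\neq z$ because $z\in\Gamma$. The apex is strictly higher than $\hat z$. The points $\hat p_1,\dots,\hat p_m$ are at least as high as the apex, since their levels are nonpositive. This gives (L1), (L2) and (L4).

In case (D2), take curves defining $S_{p,h}$ whose endpoints approach $\partial\Omega\times\R$. A subsequence converges uniformly to a falling curve in $S_{p,h}$ that ends over $\partial\Omega$. This curve avoids $\hat z$, because $z$ is an outlet. So (L3) holds for small $r_j$, and the claim is proved.

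There are countably many choices of $m$, $j$ and the type of defect. We fix one, and we fix all $\pi_i$ with $i\neq j$. Let $\mathcal E$ be the set of $\pi_j$ for which the situation just described occurs. It suffices to show that $\mathcal E$ is a null set. Assume that it contains some $\pi^*$. By Step 3 and (L1), the chain belonging to any $\pi_j\in\mathcal E$ is also a chain of nodes for $\pi^*$. There are only countably many nodes of generation $m$ for $\pi^*$. We may therefore fix $p$ as well.

\emph{Step 5: The defects {\rm(D1)} and {\rm(D2)}.} In case (D1), the pair $(p,h)$ has the outlet $z'$ also for $\pi^*$. By Lemma \ref{lem:levels}, $h$ belongs to a countable set independent of $\pi_j$. In case (D2), $h$ is the least of the levels that exceed $-\ell_p$, have their apex outside $V_j$, and admit curves as in (L3). This set of levels is independent of $\pi_j$. In both cases we may thus fix $h$, and with it the apex $q$.

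Fix the nonconstant coefficients of $\pi_j$, and denote the constant one by $s$. Let $X^s$ be the region above the support, and let $S^s$ be the corresponding shadow of $q$. For $s'<s$ we have $X^s\subset X^{s'}$ and therefore $S^s\subset S^{s'}$.

Suppose that for the value $s$ there is an outlet $z\in D_j'$. Let $A$ be the graph of this support over a short initial arc of the chute of $z$, contained in $D_j'$. Then $A$ is a falling curve that starts in $S^s$ and is not contained in $S^s$. For every $s'<s$ it lies in $X^{s'}$. Hence $A\subset S^{s'}$ by Lemma \ref{lem:cont}(a), whose proof does not use nondegeneracy. So some rational ball misses $S^s$ and meets $S^{s'}$ for all $s'<s$. This happens for only countably many $s$, and $\mathcal E$ is a null set.

\emph{Step 6: The defect {\rm(D3)}.} Lines in $\R^3$ with a direction $(e,-1)$, $|e|=1$, form a three-dimensional manifold. For the support given by $\pi^*$, let $\mathcal L$ be the set of such lines that contain a nontrivial segment of the top of some $S_{p,h}$. We claim that $\mathcal L$ is a null set.

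The tops of different levels are disjoint by Lemma \ref{lem:levels}. Two segments in the same top cannot cross at an interior point $q$ with directions $e\neq e'$. Indeed, for small $\sigma>0$, there is a falling segment of slope one in $X$ that starts at $q-\sigma(e,-1)$ and ends strictly above $q+\sigma(e',-1)$. It would lie in $S_{p,h}$ by Lemma \ref{lem:cont}(a). So for each rational $H$ and each $y$, at most one direction $e$ gives such a segment with $(y,H)$ in its interior. Fubini's theorem proves the claim.

For $\pi_j\in\mathcal E$, the line through $\hat z$ with direction $(n(z),-1)$ belongs to $\mathcal L$, by (L4) and Step 3. Fix the cubic coefficients of $\pi_j$. At $z$ we have $k=1$ and $D^2u_0(n,n)=0$. Thus $z$ and the $2$-jet of $u_0$ at $z$ are described by six parameters: three for the line, one for the position of $\hat z$ on it, and two second derivatives. They determine the remaining six coefficients of $\pi_j$ through a $C^1$ map. The parameters whose line belongs to $\mathcal L$ form a null set, and so does their image. Hence $\mathcal E$ is a null set.
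\end{proof}

\section{Application to the sandpile control problem}\label{sec:control}

To define the control-to-state map we also need existence. The next two lemmas hold for every support and do not use sections \ref{sec:geom} and \ref{sec:generic}.

\begin{lemma}\label{lem:mosco}
Let $0\leq\delta_i\to0$. Let $u_i\in K_{\delta_i}(u_i)$ satisfy $u_i\geq u_0$ and converge uniformly to $u$. Then $u$ is stable, and every $v\in K(u)$ is a uniform limit of functions $v_i\in K_{\delta_i}(u_i)$.
\end{lemma}

\begin{proof}
We have $|\nabla u|\leq\bar k$, and on compact subsets of $P_u$ eventually $M_{\delta_i}(u_i)=1$. So $u$ is stable.

On $\Sigma$, write $M_{\delta_i}(u_i)=k-(k-1)\vartheta_i$, where $\vartheta_i\in[0,1]$ is a nondecreasing function of $u_i-u_0$. Along gradient lines in $\Sigma$ we have $(u_i-u_0)'\geq(k-1)\vartheta_i$, so $\vartheta_i$ is nondecreasing along them. On the open set $O:=\Sigma\setminus\overline{P_u}$ we have $u_i-u_0\to0$ uniformly. Integrating over short arcs in $O$, we find that $\vartheta_i\to0$ locally uniformly in $O$.

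Exhaust $O$ by increasing open sets $O_l\Subset O$. Let $d_l$ be the length metric with weight $k$ on $O_l$ and weight $1$ elsewhere. The weights are lower semicontinuous and increase to $m_u$. Compactness of minimizing curves and monotone convergence give $d_l\uparrow d_u$, and the convergence is locally uniform by Dini's theorem. By Lemma \ref{lem:metric},
\[
v^l:=\inf_{y\in\R^2}\big(v(y)+d_l(\cdot,y)\big)\longrightarrow v\qquad\text{uniformly on }\overline\Omega .
\]
Replace $v^l$ by $\operatorname{sign}(v^l)(|v^l|-\max_{\partial\Omega}|v^l|)^+$, which belongs to $C_0(\Omega)$ and has the same limit. Then $|\nabla v^l|\leq\bar k$, and $|\nabla v^l|\leq1$ outside $\overline{O_l}$. Hence $(1-1/l)v^l\in K_{\delta_i}(u_i)$ for all large $i$. A diagonal choice finishes the proof.
\end{proof}

We write $f_i\rightharpoonup f$ if the sources $f_i$ are uniformly bounded and $\int_a^b\langle f_i-f,\phi\rangle\dd t\to0$ for all $0\leq a<b\leq T$ and $\phi\in C_0(\Omega)$.

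\begin{lemma}\label{lem:exist}
Fix a stable initial state.
\begin{itemize}
\item[(a)] If $0\leq\delta_i\to0$, $f_i\rightharpoonup f$, and $u_i$ is a $\delta_i$-solution with source $f_i$, then a subsequence converges uniformly to a solution with source $f$.
\item[(b)] Every source has a solution.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The $u_i$ are uniformly Lipschitz in space. By Lemma \ref{lem:basic} they are uniformly Lipschitz in time with values in $L^1(\Omega)$. So a subsequence converges uniformly to some $u$ with the same bounds, and each $u(t)$ is stable by Lemma \ref{lem:mosco}.

Let $t_0$ be a time at which $u$ and $\int_0^tf$ have the weak-$*$ derivatives $\partial_tu(t_0)$ and $f(t_0)$. Take $v\in K(u(t_0))$ and $\epsilon>0$. For $i$ large and $t$ near $t_0$, we have $\|u_i(t)-u(t_0)\|_\infty<\epsilon$, and $K_{\delta_i}(u_i(t))$ contains a function within $\epsilon$ of $v$. Otherwise Lemma \ref{lem:mosco} would fail along a sequence $u_i(t_i)$ with $t_i\to t_0$. For a.e.\ such $t$ it follows that
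\[
\langle\partial_tu_i(t)-f_i(t),v-u(t_0)\rangle\geq-C\epsilon .
\]
We average over $(t_0,t_0+\tau)$, and let successively $i\to\infty$, $\tau\to0$ and $\epsilon\to0$. This gives \eqref{eq:qvi} at $t_0$.

(b) Let $\tau:=T/i$ and $\delta:=1/i$. By averaging in time and mollifying in space, choose $f_i\rightharpoonup f$ with constant nonnegative values $g^l\in L^2(\Omega)$ on the intervals $((l-1)\tau,l\tau]$. Starting from the initial state $u^0$, we solve
\[
u^l\in K_\delta(u^l),\qquad(u^l-u^{l-1}-\tau g^l,v-u^l)_{L^2}\geq0\quad\text{for all }v\in K_\delta(u^l).
\]
This is the fixed point problem for the map that sends $w$ to the $L^2$ projection of $u^{l-1}+\tau g^l$ onto $K_\delta(w)$. The map takes the compact convex set $\{w\in C_0(\Omega):|\nabla w|\leq\bar k\}$ into itself. It is continuous, because $K_\delta(w)\subset(1+C\|w-w'\|_\infty/\delta)K_\delta(w')$. So Schauder's theorem applies, as is standard for such problems \cite{RS}.

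Testing with $\max(u^l,u^{l-1})$ gives $u^l\geq u^{l-1}$. The collar test function from Lemma \ref{lem:basic} gives $\|u^l-u^{l-1}\|_{L^1}\leq\tau\|g^l\|_{L^1}$. Hence, along a subsequence, the piecewise affine and piecewise constant interpolants have a common uniform limit. The argument of (a) applies, with the former interpolant in the time derivative and the latter everywhere else.
\end{proof}

We are now in a position to state the well-posedness result.

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^2$ be bounded and open. Let $\bar u_0\in C^4(\R^2)$ satisfy $\bar u_0=0$ and $|\nabla\bar u_0|<1$ on $\partial\Omega$, and let $u_0:=\bar u_0+\zeta$ with $\zeta$ as in \eqref{eq:zeta}. Almost surely there is a set $\Omega_*\subset\Omega$ of full Lebesgue measure such that the following holds for every $T>0$, every stable initial state, and all sources
\begin{equation}\label{eq:source}
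f(t)=g(t)\dd x+\sum_{l=1}^Nb_l(t)\,\delta_{x_l},\qquad0\leq g\in L^\infty(0,T;L^1(\Omega)),\quad0\leq b_l\in L^\infty(0,T),\quad x_l\in\Omega_* .
\end{equation}
\begin{itemize}
\item[(i)] Problem \eqref{eq:qvi} has exactly one solution $u$.
\item[(ii)] Any two such solutions, with possibly different data, satisfy \eqref{eq:contr}.
\item[(iii)] Let $0\leq\delta_i\to0$, and let $f_i\rightharpoonup f$ be arbitrary sources. Then any $\delta_i$-solutions with sources $f_i$ and initial state $u(0)$ converge to $u$ uniformly on $[0,T]\times\overline\Omega$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:generic}, almost surely $u_0$ is nondegenerate and the set $\Omega_*$ of regular points has full measure. We apply Theorem \ref{thm:comp} with $\rho$ equal to Lebesgue measure plus the Dirac measures that occur in the sources. This gives (ii), and hence uniqueness. Existence is Lemma \ref{lem:exist}(b). Assertion (iii) follows from Lemma \ref{lem:exist}(a) and uniqueness.
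\end{proof}

Part (iii) shows that the whole family of regularized solutions converges. With $\delta_i=0$, it also gives continuity with respect to the locations of point sources at every configuration in $\Omega_*$.

For the control problem, fix $x_1,\dots,x_N\in\Omega_*$. We identify a time-independent source \eqref{eq:source} with the pair $(g,b)$, and use the norm of $L^2(\Omega)\times\R^N$ in \eqref{eq:J}.

\begin{corollary}
Let $u_0$ and $\Omega_*$ satisfy the conclusions of Theorem \ref{thm:main}. Fix a stable initial state, $u^d\in L^\infty(\Omega)$ and $\lambda>0$. Then $J$ is well defined and locally Lipschitz on the nonnegative cone of $L^2(\Omega)\times\R^N$, and it attains its minimum there. For each $g$, it is differentiable with respect to the intensities $b$ almost everywhere.
\end{corollary}

\begin{proof}
All states are bounded by one constant, so the tracking term is Lipschitz with respect to the $L^1$ norm of $u(T)$. By \eqref{eq:contr}, $J$ is locally Lipschitz, and Rademacher's theorem gives the last assertion. A minimizing sequence is bounded and thus has a weakly convergent subsequence. Its states converge uniformly by Theorem \ref{thm:main}(iii), and the norm is weakly lower semicontinuous. So the limit is a minimizer.
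\end{proof}

\section{Conclusion and future research}

For almost every smooth planar support in the sense of Theorem \ref{thm:main}, Prigozhin's unregularized model determines the pile from any source of the form \eqref{eq:source}. No additional rule for dividing the flow is needed, and the $L^1$ contraction familiar from gentle supports remains valid. Theorem \ref{thm:comp} and Definition \ref{def:reg} give a deterministic sufficient condition for this.

We have not proved uniqueness for every support, nor that the good supports form an open set. Our proofs use a constant angle of repose and a subcritical slope on $\partial\Omega$. They also use dimension two, where tangencies of higher order between gradient lines and $\Gamma$ can be removed by perturbation. Variable angles of repose and the stationary problem with diffusion of \cite{AR} on a steep support remain to be studied. The same is true of directional or Newton differentiability of the control-to-state map obtained here.

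\end{document}
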